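# A Critical Order for the Convergence of Gradient Systems with Power-Law Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods that compute an equilibrium by following a gradient system presuppose that the trajectory has a limit. We study this question for the integro-differential gradient system with a power-law kernel, that is, the Caputo system of order $1<\alpha<2$ started at rest. The answer changes at $\alpha_*=1.567\ldots$, the root in $(1,2)$ of $\psi(1-\alpha)=\psi(1)$, where $\psi$ is the digamma function. If $1<\alpha<\alpha_*$, then for every real analytic potential on $\mathbb R^n$, every bounded trajectory has finite length and converges to an equilibrium. If $\alpha_*<\alpha<2$, there is a nonnegative polynomial on $\mathbb R^5$ with a bounded trajectory whose limit set is a circle of global minimizers. The single order $\alpha=\alpha_*$ is left open.

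**Keywords:** Gradient system, integro-differential equation, Caputo derivative, Łojasiewicz theorem, Lipschitz selection.

## 1. Introduction

One way to minimize a function $f:\mathbb R^n\to\mathbb R$ is to follow the gradient system

$$x'(t)=-\nabla f(x(t)),\qquad x(0)=x_0, \tag{1.1}$$

until it comes to rest. The point reached is the physical equilibrium, which may differ from the one found by a general optimization method. With this aim, Luo, Kelley, Liao and Tam [10] combined a Rosenbrock formula with a trust region control of the time step. They close by proposing that such techniques be used to compute equilibria of integro-differential equations.

This program needs the trajectory to have a limit. For (1.1) with analytic $f$, Łojasiewicz [9] proved that every bounded trajectory converges, even when the equilibria are not isolated. Haraux and Jendoubi [7] proved the same for the second order system with linear friction. We ask whether it holds for

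$$x'(t)=-\frac1{\Gamma(\alpha-1)}\int_0^t(t-s)^{\alpha-2}\,\nabla f(x(s))\,ds,\qquad x(0)=x_0,\qquad 1<\alpha<2. \tag{1.2}$$

This is the Caputo system $\partial_t^\alpha x=-\nabla f(x)$ with $x'(0)=0$.

Energy arguments that go back to Levin [8] give $\nabla f(x(t))\to0$ along bounded solutions of (1.2). This settles the case of isolated equilibria. Vergara and Zacher [15] obtained convergence from the Łojasiewicz inequality for equations of order between 0 and 2 (see also [14]). In [15] the memory fades exponentially, the model kernel being a power multiplied by $e^{-\mu t}$. For pure power kernels of order below one, decreasing modified energies are constructed in [5, 13]. For (1.2) with general analytic $f$, we know of no earlier convergence theorem or counterexample. Linear problems give no warning of a difficulty, since (1.2) converges for every $\alpha<2$ when $f$ is a nonnegative quadratic form.

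We show that the answer depends on the sign of

$$\nu=1-(\alpha-1)\int_0^1\frac{(1-\theta)^{1-\alpha}-1}{\theta}\,d\theta=(\alpha-1)\big(\psi(1-\alpha)-\psi(1)\big). \tag{1.3}$$

As $\alpha$ runs through $(1,2)$, $\nu$ decreases strictly from $1$ to $-\infty$. Its zero is $\alpha_*=1.567\ldots$. For $1<\alpha<\alpha_*$, Łojasiewicz's theorem holds for every real analytic $f$, with no convexity or nondegeneracy assumption (Theorem 3.3). For every $\alpha\in(\alpha_*,2)$ it fails, even for a polynomial least squares problem with zero residual (Theorem 4.3).

In the final phase of the method of [10], the time step grows geometrically, so the grid is asymptotically uniform in $\log t$. In this variable (1.2) becomes an inertial system with exponentially fading memory, a growing potential, and friction coefficient $\nu$. A simpler threshold of this kind occurs for second order equations with friction proportional to $1/t$ (see [2]). The main obstacle is that the dissipation controls only time averages of $\nabla f$, to which the Łojasiewicz inequality does not apply. We replace that inequality by a Lipschitz vector field satisfying an approximate Euler identity. It is built from resolution of singularities and the finiteness principle of Fefferman and Shvartsman [4].

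Section 2 derives the equation in logarithmic time. Section 3 proves convergence below $\alpha_*$, and Section 4 constructs the counterexample above it. Section 5 contains some closing comments. We write $\|\cdot\|$ for the Euclidean norm, $\beta=\alpha-1$, and

$$I^sw(t)=\frac1{\Gamma(s)}\int_0^t(t-\sigma)^{s-1}w(\sigma)\,d\sigma.$$

Thus (1.2) is equivalent to $x=x_0-I^\alpha\nabla f(x)$. Solutions are $C^1$ functions on $[0,\infty)$. The constant $C$ may change from line to line.

## 2. The system in logarithmic time

In this section $f\in C^2$. We begin with a version of the classical energy argument (compare [8, 5]).

**Lemma 2.1** *If $\nabla f(x_0)\ne0$, a solution of (1.2) satisfies $f(x(t))<f(x_0)$ for $t>0$. If a solution is bounded, then $x'$ is bounded and $\nabla f(x(t))\to0$.*

**Proof.** We have $t^{\beta-1}/\Gamma(\beta)=\int_0^\infty e^{-\lambda t}d\mu(\lambda)$, where $d\mu=\pi^{-1}\sin(\pi\beta)\lambda^{-\beta}d\lambda$. Let $y_\lambda'=\nabla f(x)-\lambda y_\lambda$ with $y_\lambda(0)=0$. Then $x'=-\int y_\lambda\,d\mu$, and hence

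$$f(x(t))+\frac12\int\|y_\lambda(t)\|^2d\mu+\int_0^t\!\!\int\lambda\|y_\lambda(s)\|^2d\mu\,ds=f(x_0).$$

This gives the first claim.

If $x$ is bounded, both integral terms are bounded and $\|y_\lambda\|\le C/\lambda$. Using the Cauchy–Schwarz inequality for $\lambda\le1$ and the last bound for $\lambda>1$, we see that $x'$ is bounded. For some $\lambda>0$ we have $y_\lambda\in L^2(0,\infty)$, while $y_\lambda'$ and $y_\lambda''$ are bounded. Therefore $y_\lambda\to0$ and $y_\lambda'\to0$, so $\nabla f(x)\to0$. □

Put $\tau=\log t$, $X(\tau)=x(e^\tau)$, $u=X'$ and $r(\tau)=\Gamma(2-\alpha)e^{\alpha\tau}$. For $\sigma>0$ define

$$J(\sigma)=\beta\big[(1-e^{-\sigma})^{-\alpha}-1\big],\qquad K(\sigma)=\int_\sigma^\infty J.$$

These kernels are positive and decreasing, and

$$J(\sigma)\le C\sigma^{-1-\beta}e^{-\sigma/2},\qquad K(\sigma)\le C\sigma^{-\beta}e^{-\sigma/2}. \tag{2.1}$$

We also define

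$$\begin{aligned}
Au(\tau)&=\int_0^\infty\big(u(\tau)-u(\tau-\sigma)\big)J(\sigma)\,d\sigma,\\
T(\tau)&=\frac12\int_0^\infty\|u(\tau-\sigma)\|^2K(\sigma)\,d\sigma,\\
D(\tau)&=\nu\|u(\tau)\|^2+\frac12\int_0^\infty\|u(\tau)-u(\tau-\sigma)\|^2J(\sigma)\,d\sigma,\\
p&=r\,f(X),\qquad W=p+T-\frac\beta2\|X-x_0\|^2 .
\end{aligned}$$

**Lemma 2.2** *Every solution of (1.2) satisfies, for $\tau\in\mathbb R$,*

$$Au+\nu u-\beta(X-x_0)+r\nabla f(X)=0, \tag{2.2}$$

$$W'=\alpha p-D,\qquad W(-\infty)=0. \tag{2.3}$$

**Proof.** Differentiating (1.2) gives

$$x''=-\nabla f(x_0)\,t^{\beta-1}/\Gamma(\beta)-I^\beta[\nabla^2f(x)x'].$$

Thus $u\in C^1$, the functions $X-x_0$, $u$, $u'$ are $O(e^{\alpha\tau})$ as $\tau\to-\infty$, and $I^{1-\beta}x''=-\nabla f(x)$. Integrating by parts and substituting $s=te^{-\sigma}$, we get

$$\begin{aligned}
r\,I^{1-\beta}x''&=t\,x'(t)+\beta t^\alpha\int_0^t\frac{x'(t)-x'(s)}{(t-s)^\alpha}\,ds\\
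&=u(\tau)+\int_0^\infty\beta\,\frac{e^{-\sigma}u(\tau)-u(\tau-\sigma)}{(1-e^{-\sigma})^{\alpha}}\,d\sigma .
\end{aligned}$$

The last integrand equals

$$\big(u(\tau)-u(\tau-\sigma)\big)J(\sigma)-\beta u(\tau-\sigma)-\beta\big[(1-e^{-\sigma})^{-\beta}-1\big]u(\tau).$$

By (1.3), it follows that

$$r\,I^{1-\beta}x''=Au+\nu u-\beta(X-x_0), \tag{2.4}$$

which is (2.2). Another integration by parts gives $T'=\frac12A(\|u\|^2)$, so that $\langle Au+\nu u,u\rangle=T'+D$. The inner product of (2.2) with $u$ now yields (2.3). □

We will also need the symbol $m(s)=\Gamma(1+s)/\Gamma(1+s-\alpha)$. The calculation leading to (2.4) applies to $x-x_0=t^s$ with $\operatorname{Re}s>1$. By analytic continuation,

$$\Gamma(2-\alpha)\,m(s)=-\beta+\nu s+s\int_0^\infty(1-e^{-s\sigma})J(\sigma)\,d\sigma,\qquad \operatorname{Re}s>-1. \tag{2.5}$$

## 3. The convergence analysis

We will test (2.2) against Lipschitz vector fields adapted to $f$. Their construction uses two published results.

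**(a) Resolution of singularities** (Hironaka; see [1, Section 4]). Let $F\not\equiv0$ be real analytic on $\mathbb R^d$. There are a real analytic manifold $\mathcal M$ and a proper surjective analytic map $\pi:\mathcal M\to\mathbb R^d$ such that, in suitable coordinates centered at any point of $\mathcal M$, $F\circ\pi$ is a monomial times a nonvanishing analytic function.

**(b) The finiteness principle** [4]. Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If every set of at most $2^n$ points admits an $L$-Lipschitz selection, then the whole space admits a $\gamma_nL$-Lipschitz selection, where $\gamma_n$ depends only on $n$.

The use of (a) to prove gradient inequalities is well known (see [3]). Lipschitz fields tangent to analytic sets appear in Mostowski's stratification theory [11]. The statement we need is the following.

**Lemma 3.1** *Let $h$ and $f$ be real analytic on $\mathbb R^n$, and let $\Omega$ be a closed ball. There are $L\ge1$, $\delta\in(0,\frac12]$ and $v_0\in(0,1]$ with the following property. For each $v\in(0,v_0]$, there is an $L$-Lipschitz field $V$ on $\Omega_v=\{x\in\Omega:|h(x)|\le v\}$ such that*

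$$\|V\|\le Lv^\delta,\qquad \langle\nabla h,V\rangle=\kappa h\ \text{ with }1\le\kappa(x)\le L,\qquad |\langle\nabla f,V\rangle|\le L|f|. \tag{3.1}$$

**Proof.** If $h\equiv0$, take $V=0$. Otherwise let $N=2^n$, and consider these functions of $(x_1,\dots,x_N)\in\mathbb R^{nN}$:

- each $h(x_i)$, and $H=\sum_ih(x_i)^2$;
- each $f(x_i)$, unless $f\equiv0$;
- each coordinate of $x_i-x_j$, for $i<j$.

Apply (a) to their product. By unique factorization of analytic germs, each function $F$ in the list satisfies $F\circ\pi=y^a\cdot(\text{unit})$ in the local coordinates $y$, for some multi-index $a$. Consequently

$$y_l\,\partial_l(F\circ\pi)=\big(a_l+O(\|y\|)\big)\,F\circ\pi. \tag{3.2}$$

Cover the compact set $\pi^{-1}(\Omega^N\cap\{H=0\})$ by finitely many such charts centered on it. Take them so small that the $O(\|y\|)$ terms are at most $\frac12$ in absolute value, the units are bounded away from zero, and the derivatives of $\pi$ are bounded. Since $\pi^{-1}(\Omega^N)$ is compact, these charts cover $\pi^{-1}(\Omega_{v_0}^N)$ for some $v_0\in(0,1]$.

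Let $x_1,\dots,x_N\in\Omega_v$, and write this tuple as $\pi(y)$ in one of the charts. There $H\circ\pi=y^b\cdot(\text{unit})$ with $b\ne0$. Among the indices with $b_l>0$, choose $l$ for which $|y_l|$ is least, and set

$$(V_1,\dots,V_N)=2y_l\,\partial_l\pi(y).$$

Since $|y_l|^{|b|}\le|y^b|\le Cv^2$, we have $\|V_i\|\le L_0v^\delta$, with $L_0$ and $\delta$ depending only on the charts.

The function $H\circ\pi$ vanishes on $\{y_l=0\}$, so each $h(x_i)\circ\pi$ does too. Hence each has exponent $a_l\ge1$. After enlarging $L_0$, formula (3.2) gives

$$\langle\nabla h(x_i),V_i\rangle=\kappa_ih(x_i),\qquad 1\le\kappa_i\le L_0.$$

Applied to the other functions in the list, it gives

$$|\langle\nabla f(x_i),V_i\rangle|\le L_0|f(x_i)|,\qquad \|V_i-V_j\|\le L_0\|x_i-x_j\|.$$

For each $x\in\Omega_v$, the vectors satisfying (3.1) with $L_0$ in place of $L$ form a compact convex set. We have shown that these sets are nonempty and that any $N$ of them admit an $L_0$-Lipschitz selection. Now (b) completes the proof. □

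Let $\Delta_k=[k-1,k]$ and $U_k^2=\int_{-\infty}^ke^{-(k-\tau)/2}\|u\|^2d\tau$.

**Lemma 3.2** *Let $V$ be $L$-Lipschitz on $X(\Delta_k)$, with $\|V\|\le b$. Let $\phi$ be a Lipschitz function on $\mathbb R$ that vanishes outside $\Delta_k$, with $|\phi|\le2$ and $|\phi'|\le4/\ell$. Then*

$$\Big|\int_{\Delta_k}\phi\,\big\langle r\nabla f(X)-\beta(X-x_0),V(X)\big\rangle\,d\tau\Big|\le C\,U_k\,b^{1-\beta}\,(LU_k+b/\ell)^\beta, \tag{3.3}$$

*where $C$ depends only on $\alpha$.*

**Proof.** Let $Y=\phi V(X)$, extended by zero. Then $\|Y\|_{L^2}\le2b$ and $\|Y'\|_{L^2}\le C(LU_k+b/\ell)$. By (2.2), we have to bound $\int\langle Au+\nu u,Y\rangle$. Fubini's theorem gives

$$\int\langle Au,Y\rangle\,d\tau=\int_0^\infty J(\sigma)\int_{k-1-\sigma}^k\langle u(\tau),Y(\tau)-Y(\tau+\sigma)\rangle\,d\tau\,d\sigma.$$

The $L^2$ norm of $u$ on the inner interval is at most $e^{(1+\sigma)/4}U_k$. By (2.1), the absolute value of the right side is at most

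$$CU_k\int_0^\infty\sigma^{-1-\beta}\min\{\sigma\|Y'\|_{L^2},\,2\|Y\|_{L^2}\}\,d\sigma\le CU_k\|Y\|_{L^2}^{1-\beta}\|Y'\|_{L^2}^\beta.$$

The term with $\nu u$ obeys the same bound, because $\|Y\|_{L^2}\le\|Y'\|_{L^2}$. □

We can now prove convergence below the critical order.

**Theorem 3.3** *Suppose that $1<\alpha<\alpha_*$, that $f$ is real analytic on $\mathbb R^n$, and that $x$ is a bounded solution of (1.2). Then $x(t)$ converges to a point $x^\star$ with $\nabla f(x^\star)=0$. Moreover, there are $C,\gamma>0$, depending on the solution, such that*

$$\|x(t)-x^\star\|\le\int_t^\infty\|x'(s)\|\,ds\le C(\log t)^{-\gamma},\qquad t\ge2. \tag{3.4}$$

By Lemma 2.1, boundedness is automatic if the set $\{f\le f(x_0)\}$ is bounded.

**Proof.** Let $\Omega$ be a closed ball containing the trajectory. The limit set of the trajectory is connected, and by Lemma 2.1 it consists of critical points. By Sard's theorem $f$ is constant on it. After subtracting a constant, we may assume that $f(x(t))\to0$.

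Since $\nu>0$, we have $\|u\|^2\le D/\nu$. Put

$$v_k=\max_{\Delta_k}|f(X)|,\qquad P_k=\int_{\Delta_k}|p|,\qquad S_k=\int_{-\infty}^kD.$$

Then $v_k\to0$ and $U_k^2\le S_k/\nu$. Below, $k$ is a large integer and constants do not depend on $k$. The *tent* on an interval is the piecewise linear function equal to 0 at the ends and 2 at the midpoint. Its mean is 1.

*Step 1: The potential energy is small on average.* We claim that, for some $\delta_1>0$,

$$P_k\le Cv_k^{\delta_1}(1+S_k). \tag{3.5}$$

We may assume $v_k>0$. Take $V$ from Lemma 3.1 with $h=f$ and $v=v_k$. Divide $\Delta_k$ into equal subintervals of length $\ell\in[\frac12v_k^\delta,v_k^\delta]$. Let a bar denote the mean over each subinterval. On each one, let $\phi$ be the tent multiplied by the sign of $\bar p$.

Because $r\langle\nabla f(X),V(X)\rangle=\kappa p$ and $X$ is bounded, (3.3) gives

$$\Big|\int_{\Delta_k}\phi\kappa p\Big|\le Cv_k^\delta+CU_kv_k^{\delta(1-\beta)}(U_k+1)^\beta\le Cv_k^{\delta(1-\beta)}(1+S_k). \tag{3.6}$$

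Since $\kappa\ge1$, we have $\int|\bar p|\le\int\phi\kappa\bar p$. Therefore

$$P_k\le\int_{\Delta_k}\phi\kappa p+(2L+1)\int_{\Delta_k}|p-\bar p|. \tag{3.7}$$

To estimate the last integral, write $p=(p+T)-T$. By (2.3),

$$(p+T)'=\alpha p-D+\beta\langle X-x_0,u\rangle,$$

so the variation of $p+T$ on $\Delta_k$ is at most $\alpha P_k+C(1+S_k)$. Next extend $K$ by zero to the negative axis. Monotonicity gives $\|K-K(\cdot-\sigma)\|_{L^1}=2\int_0^\sigma K\le C\sigma^{1-\beta}$, and thus

$$\int_{\Delta_k}|T-\bar T|\le\frac2\ell\int_0^\ell\!\!\int_{\Delta_k}|T(\tau)-T(\tau-\sigma)|\,d\tau\,d\sigma\le C\ell^{1-\beta}S_k.$$

It follows that

$$\int_{\Delta_k}|p-\bar p|\le\alpha\ell P_k+C\ell^{1-\beta}(1+S_k).$$

Insert this and (3.6) in (3.7). Since $\ell\to0$, the term containing $P_k$ can be absorbed. This proves (3.5) with $\delta_1=\delta(1-\beta)$.

*Step 2: The total dissipation is finite.* Let $M_k=1+\int_{-\infty}^k|p|$. Since $f(X)$ is bounded, $M_k\le Ce^{\alpha k}$. For $\tau\in\Delta_{k+1}$, (2.3) gives

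$$S_k\le\alpha\int_{-\infty}^\tau p-W(\tau)\le\alpha M_{k+1}+|p(\tau)|+C.$$

Averaging over $\tau$, we get $S_k\le CM_{k+1}$. Hence, by (3.5),

$$P_k=M_k-M_{k-1}\le\eta_kM_{k+1},\qquad \eta_k=Cv_k^{\delta_1}\to0. \tag{3.8}$$

Take $k$ so large that $\eta_j\le\frac1{10}$ for all $j\ge k$. If $M_k\ge8M_{k-1}$, then (3.8) gives $M_{k+1}\ge8M_k$, and by induction $M_j$ grows at least like $8^j$. This is impossible because $e^\alpha<8$. So $M_k<8M_{k-1}$ for all large $k$, and (3.8) yields

$$M_k\le(1+64\eta_k)M_{k-1}. \tag{3.9}$$

In particular $M_k\le Ce^{\beta k/2}$. In the original time variable this gives

$$\int_{e^{k-1}}^{e^k}|f(x(t))|\,dt\le Ce^{-\beta k}P_k\le Ce^{-\beta k/2}.$$

By Lemma 2.1, $f(x(t))$ is Lipschitz in $t$, so the left side is at least $v_k^2/C$. Thus $v_k$ and $\eta_k$ decay exponentially, and (3.9) shows that $M_k$ is bounded. We conclude that, for some $\rho\in(0,\frac12]$,

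$$\int_{-\infty}^\infty D<\infty,\qquad P_k\le Ce^{-\rho k}. \tag{3.10}$$

*Step 3: An inequality for the remaining energy.* By (2.3) and (3.10), $W$ has a finite limit $W_\infty$. Put

$$w_k=W(k)-W_\infty,\qquad Z_k^2=e^{-\rho k}+\int_{-\infty}^ke^{-\rho(k-\tau)}D\,d\tau.$$

Both $w_k$ and $Z_k$ tend to zero. By (2.1), (2.3) and (3.10), each of

$$U_k^2,\qquad P_k,\qquad \int_{\Delta_k}T,\qquad \max_{\Delta_k}|W-W(k)|$$

is at most $CZ_k^2$.

Let $h(x)=\frac\beta2\|x-x_0\|^2+W_\infty$. Then $h(X)=p+T-(W-W_\infty)$, so

$$\int_{\Delta_k}|h(X)+w_k|\le CZ_k^2. \tag{3.11}$$

The oscillation of $h(X)$ on $\Delta_k$ is at most $C\int_{\Delta_k}\|u\|\le CZ_k$. Hence $|h(X)|\le v$ on $\Delta_k$, where $v=C_1(|w_k|+Z_k)$ for a constant $C_1\ge1$.

Apply Lemma 3.1 to this $h$, to $f$, and to this $v$. From now on, $L$ and $\delta$ denote the constants of this second application. Let $\phi$ be the tent on $\Delta_k$. Since $\nabla h=\beta(x-x_0)$ and $Z_k\le v\le v^\delta$, (3.1) and (3.3) give

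$$\Big|\int_{\Delta_k}\phi\kappa h(X)\Big|\le2LP_k+CZ_kv^\delta\le CZ_kv^\delta.$$

As $\int\phi\kappa\ge1$, it follows from (3.11) that $|w_k|\le CZ_k(|w_k|+Z_k)^\delta$. The last factor tends to zero, so $|w_k|\le Z_k$ for large $k$. Substituting this back, we obtain

$$|w_k|\le CZ_k^{1+\delta}. \tag{3.12}$$

*Step 4: The length is finite.* We finish with the usual Łojasiewicz summation. Let $\Theta_k=\sum_{j\ge k}Z_j^2$. Since $\int_k^\infty D=w_k+\alpha\int_k^\infty p$, (3.10) and (3.12) give

$$\Theta_k\le C\Big(Z_k^2+\int_k^\infty D\Big)\le CZ_k^{1+\delta}.$$

With $\theta=\delta/(1+\delta)$, concavity gives

$$\Theta_k^\theta-\Theta_{k+1}^\theta\ge\theta\,\Theta_k^{\theta-1}Z_k^2\ge Z_k/C.$$

Also $\Theta_k-\Theta_{k+1}\ge\Theta_k^{2/(1+\delta)}/C$, which implies $\Theta_k\le Ck^{-(1+\delta)/(1-\delta)}$. Therefore

$$\int_{k-1}^\infty\|u\|\,d\tau\le C\sum_{j\ge k}Z_j\le C\Theta_k^\theta\le Ck^{-\delta/(1-\delta)}.$$

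This proves (3.4). The limit is an equilibrium by Lemma 2.1. □

The memory also restricts which equilibrium can be reached.

**Corollary 3.4** *In Theorem 3.3, suppose that the equilibria near $x^\star$ form a manifold whose tangent space at each point is the kernel of $\nabla^2f$. Then $x^\star-x_0$ is normal to this manifold at $x^\star$.*

**Proof.** By the Morse–Bott lemma, each tangent vector at $x^\star$ extends to a smooth local field $V$ with $\langle\nabla f,V\rangle=0$. Use (3.3) with the tent on $\Delta_k$, and let $k\to\infty$. Since $U_k\to0$, we get $\langle x^\star-x_0,V(x^\star)\rangle=0$. □

## 4. Nonconvergence above the critical order

In this section $\alpha_*<\alpha<2$, so $\nu<0$. By (2.5),

$$\Gamma(2-\alpha)\operatorname{Im}m(i\omega)=\omega\Big[\nu+\int_0^\infty(1-\cos\omega\sigma)J(\sigma)\,d\sigma\Big].$$

The bracket is continuous, is negative at $\omega=0$, and tends to $+\infty$. We fix $\omega>0$ such that $m_0=m(i\omega)$ is real. The fractional derivative of $t^{i\omega}$ is then the real multiple $m_0t^{-\alpha}$ of $t^{i\omega}$, so a central force can sustain this rotation. We will construct a potential that supplies the force and steers the solution onto the rotating orbit.

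Let $E(t)=E_\alpha(-t^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function, and let $R=-E'$. We use the following standard facts (see [12]). First, $E(0)=1$, $R$ is continuous, and $R(t)>0$ for small $t>0$. Second, as $t\to\infty$,

$$E(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)}+O(t^{-2\alpha}),\qquad R(t)\sim-\frac{t^{-1-\alpha}}{\Gamma(-\alpha)}. \tag{4.1}$$

Third, for $\lambda>0$ and continuous $F$, the solution of $c=c(0)+I^\alpha(F-\lambda^\alpha c)$ is

$$c=c(0)E(\lambda\,\cdot)+R_\lambda*F,\qquad R_\lambda(t)=\lambda^{1-\alpha}R(\lambda t). \tag{4.2}$$

In particular $\int_0^\infty R=1$, and convolution with $R_\lambda$ preserves bounds of the form $O((1+t)^{-s})$ for $\alpha\le s\le\alpha+1$.

Two of the coordinates will serve as a clock. By Lemma 2.1 with $f(x)=x^2/2$, we have $E(t)<1$ for $t>0$. Hence there is $t_1>0$ such that each value of $E$ on $[0,t_1]$ is taken only once on $[0,\infty]$. By (4.1), $E$ is injective on some $[t_2,\infty]$ with $t_2>0$. Put $\lambda_1=1$ and $\lambda_2=t_1/t_2$. Then

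$$c^0(t)=\big(E(\lambda_1t),E(\lambda_2t)\big)$$

is injective on $[0,\infty]$, and it vanishes only at $t=\infty$.

Choose $\eta\in(0,2-\alpha)$ so that $m(s)\ne m_0$ on the line $\operatorname{Re}s=-\eta$. This excludes only countably many $\eta$. Let $\mathcal Y$ be the space of continuous $w:[0,\infty)\to\mathbb C$ with $(1+t)^{\alpha+\eta}w(t)\to0$, with the corresponding weighted supremum norm. Let $\mathcal Y_0$ be its subspace defined by $\int_0^\infty w=0$. Put

$$\Lambda w(t)=\frac1{\Gamma(\alpha)}\int_0^\infty\big[(t-s)_+^\beta-t^\beta\big]w(s)\,ds,\qquad Q=-\Gamma(1-\alpha)\,m_0E.$$

For $w\in\mathcal Y_0$ we have $\Lambda w=I^\alpha w$ and

$$|\Lambda w|+(1+t)|(\Lambda w)'|\le C(1+t)^{-\eta}\|w\|_{\mathcal Y}. \tag{4.3}$$

This is clear for $t\le1$. For $t\ge1$, use $|w(s)|\le s^{-\alpha-\eta}\|w\|_{\mathcal Y}$ and substitute $s=t\theta$ in the integral and in its derivative. The resulting integrals converge because $0<\eta<2-\alpha$.

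**Lemma 4.1** *There is a finite-dimensional space $\mathcal Q$ of pairs $q=(q_1,q_2)$ of complex polynomials on $\mathbb R^2$, with $q(0)=0$, such that the bounded linear map*

$$(w,q)\mapsto w+Q\Lambda w-\sum_{j=1}^2\lambda_j^\alpha c_j^0\,q_j(c^0) \tag{4.4}$$

*takes $\mathcal Y_0\times\mathcal Q$ onto $\mathcal Y$.*

**Proof.** We first show that $(1+Q\Lambda)\mathcal Y_0$ has finite codimension in $\mathcal Y$. Put $\tilde w(\tau)=t^{\alpha+\eta}w(t)$ with $t=e^\tau$, and for the moment allow any $\tilde w\in C_0(\mathbb R)$. In this variable, $1+Q\Lambda$ becomes

$$\mathcal L\tilde w=\tilde w-m_0\,b\,(G*\tilde w),$$

where

$$b(\tau)=\Gamma(1-\alpha)t^\alpha E(t),\qquad G(\sigma)=\frac{(1-e^{-\sigma})_+^\beta-1}{\Gamma(\alpha)}\,e^{(\beta+\eta)\sigma}.$$

Here $b(-\infty)=0$, $b(+\infty)=1$ and $G\in L^1(\mathbb R)$. For $s=-\eta+i\xi$, an integration by parts and the beta integral give

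$$\int_{\mathbb R}G(\sigma)e^{-i\xi\sigma}d\sigma=\frac1{\Gamma(\alpha)}\int_0^\infty\big[(1-\theta)_+^\beta-1\big]\theta^{s-\alpha}d\theta=\frac1{m(s)}.$$

By the choice of $\eta$ and Wiener's lemma, there is $H\in L^1(\mathbb R)$ with $H-m_0G=m_0G*H$. Therefore, for $F\in C_0(\mathbb R)$,

$$\mathcal L\big(F+b\,(H*F)\big)=F+m_0\,b\cdot G*\big((1-b)(H*F)\big).$$

As $F$ ranges over the unit ball, the last term is equicontinuous. It is also dominated by $C|b|\,(|G|*|1-b|)$, which vanishes at $\pm\infty$. So it defines a compact operator, and the range of $\mathcal L$ has finite codimension in $C_0(\mathbb R)$.

Suppose now that $w+Q\Lambda w\in\mathcal Y$ and $\tilde w\in C_0(\mathbb R)$. Then $\Lambda w=O(t^{-\eta})$, so $w=O(t^{-\eta})$ near zero and $w\in L^1$. This gives $\Lambda w=O(t^\beta)$, so $w$ is continuous at zero and lies in $\mathcal Y$. The same bounds show that $1+Q\Lambda$ is a bounded operator on $\mathcal Y$. Hence $(1+Q\Lambda)\mathcal Y_0$ has finite codimension in $\mathcal Y$. Being the range of a bounded operator, it is then closed.

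It remains to see that the sums in (4.4), taken over all polynomial pairs with $q(0)=0$, are dense in $\mathcal Y$. They include $\|c^0\|^2P(c^0)$ for every polynomial $P$. Let $F$ be continuous with compact support in $[0,\infty)$. By the Stone–Weierstrass theorem, $F/\|c^0\|^2$ is a uniform limit of functions $P(c^0)$. Since $\|c^0\|^2\in\mathcal Y$, the products $\|c^0\|^2P(c^0)$ converge to $F$ in $\mathcal Y$. Density follows, and so finitely many of the sums span a complement of $(1+Q\Lambda)\mathcal Y_0$. □

Let $\zeta_0(t)=\chi(t)t^{i\omega}$, where $\chi$ is real and smooth, $\chi=0$ for $t\le1$, and $\chi=1$ for $t\ge2$. Then $\zeta_0=I^\alpha w_0$ with $w_0=(I^{2-\alpha}\zeta_0)''$. Since $\zeta_0-t^{i\omega}$ is bounded and has bounded support,

$$w_0=m_0t^{i\omega-\alpha}+O(t^{-1-\alpha}).$$

Together with (4.1), this gives

$$F_0:=w_0+Q\zeta_0\in\mathcal Y. \tag{4.5}$$

We write $B\phi=\phi-R*\phi$, so that $B1=E$.

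**Lemma 4.2** *The formula $\mathcal N(w)=\frac12B\big(|\zeta_0+\Lambda w|^2-1\big)$ defines a continuous polynomial map of degree at most two from $\mathcal Y_0$ to $\mathcal Y$, both regarded as real Banach spaces.*

**Proof.** The constant term $\frac12B(\chi^2-1)$ is $O((1+t)^{-1-\alpha})$, so it lies in $\mathcal Y$. The other terms are built from $B(\phi_1\phi_2)$, where $\phi_2=\Lambda w$ and $\phi_1$ is $\overline{\zeta_0}$ or $\overline{\Lambda w_1}$. Take $w$ and $w_1$ in the unit ball of $\mathcal Y_0$.

By (4.2), $B(I^\alpha F)=R*F$. With (4.3) this gives

$$\begin{aligned}
|\phi_1|+(1+t)|\phi_1'|+(1+t)^\alpha|B\phi_1|&\le C,\\
|\phi_2|+(1+t)|\phi_2'|+(1+t)^\alpha|B\phi_2|&\le C(1+t)^{-\eta}.
\end{aligned}$$

Extend both functions by zero to $t<0$. Since $\int R=1$,

$$B(\phi_1\phi_2)=\phi_1B\phi_2+\phi_2B\phi_1-\int_0^\infty R(\sigma)\prod_{j=1}^2\big(\phi_j(t)-\phi_j(t-\sigma)\big)\,d\sigma.$$

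For $t\ge1$, split the integral at $t/2$ and $t$. Its absolute value is at most a constant times

$$t^{-2-\eta}\int_0^{t/2}\sigma^{1-\alpha}d\sigma+t^{-1-\alpha}\int_0^{t/2}s^{-\eta}ds+t^{-\eta}\int_t^\infty\sigma^{-1-\alpha}d\sigma\le Ct^{-\alpha-\eta}.$$

Thus $|B(\phi_1\phi_2)|\le C(1+t)^{-\alpha-\eta}$ for all $t\ge0$.

If $w$ has compact support, the same estimate holds with any exponent in $(\eta,2-\alpha)$ in place of $\eta$, so $B(\phi_1\phi_2)\in\mathcal Y$. Such $w$ are dense in $\mathcal Y_0$, which completes the proof. □

**Theorem 4.3** *For every $\alpha\in(\alpha_*,2)$, there are a polynomial $f$ on $\mathbb R^5$, which is a sum of three squares, and a point $x_0$ such that the solution of (1.2) is bounded and does not converge. Its limit set is a circle on which $f=0$, and $\|\nabla f(x(t))\|=O(t^{-\alpha})$.*

**Proof.** Write $x=(y,z,c)\in\mathbb R\times\mathbb C\times\mathbb R^2$. For $\varepsilon>0$ and $q\in\mathcal Q$, define

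$$f=\frac12\Big(y+\frac12|z|^2\Big)^2+\frac12\sum_{j=1}^2\lambda_j^\alpha\Big(c_j-\varepsilon\operatorname{Re}\big(\bar z\,q_j(c)\big)\Big)^2, \tag{4.6}$$

and take

$$y(0)=-\Gamma(1-\alpha)m_0-\tfrac12\varepsilon^2,\qquad z(0)=0,\qquad c(0)=(1,1).$$

We look for a solution with $z=\varepsilon\zeta$, where $\zeta=\zeta_0+\Lambda w=I^\alpha(w_0+w)$ and $w\in\mathcal Y_0$.

By (4.2), the equation for $y$ is solved by $y=y(0)E-\frac12R*|z|^2$. Then

$$y+\tfrac12|z|^2=y(0)E+\tfrac12\varepsilon^2B|\zeta|^2=Q+\varepsilon^2\mathcal N(w). \tag{4.7}$$

Using (4.5) and (4.2), the equations for $z$ and $c$ become

$$w+Q\Lambda w+F_0-\sum_j\lambda_j^\alpha c_jq_j(c)+\varepsilon^2\big(\mathcal N(w)\zeta+\Pi_0\big)=0, \tag{4.8}$$

$$c_j-c_j^0-\varepsilon^2R_{\lambda_j}*\Pi_j=0,\qquad j=1,2. \tag{4.9}$$

Here, with $a_j=\operatorname{Re}(\bar\zeta q_j(c))$,

$$\Pi_0=\sum_l\lambda_l^\alpha a_lq_l(c),\qquad \Pi_j=\lambda_j^\alpha a_j+\sum_l\lambda_l^\alpha(c_l-\varepsilon^2a_l)\operatorname{Re}\big(\bar\zeta\,\partial_jq_l(c)\big).$$

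Since $q(0)=0$, every monomial of $c_jq_j(c)$ and of $\Pi_0$ has degree at least two in $c$. Every monomial of $\Pi_1$ and $\Pi_2$ has degree at least one in $c$.

Let $\mathcal C$ be the Banach space of continuous $c:[0,\infty)\to\mathbb R^2$ with finite norm $\sup_t(1+t)^\alpha\|c(t)\|$. Since $\zeta$ is bounded and $2\alpha>\alpha+\eta$, Lemma 4.2 shows that the left sides of (4.8)–(4.9) define a continuous polynomial map

$$\Phi:\mathbb R\times\mathcal Y_0\times\mathcal Q\times\mathcal C\to\mathcal Y\times\mathcal C$$

of the variables $(\varepsilon,w,q,c)$.

By Lemma 4.1, $\Phi$ has a zero with $\varepsilon=0$ and $c=c^0$. At this zero, the derivative of $\Phi$ in $((w,q),c)$ is block triangular. Its diagonal blocks are (4.4) and the identity, so it is surjective. Graves' theorem [6] states that the image of a $C^1$ map between Banach spaces contains a neighborhood of its value at any point where its derivative is surjective. Applied to $(\varepsilon,w,q,c)\mapsto(\varepsilon,\Phi)$, it gives a zero of $\Phi$ for every small $\varepsilon>0$.

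Fix such an $\varepsilon$ and the corresponding $(w,q,c)$. Then $(y,z,c)$ solves $x=x_0-I^\alpha\nabla f(x)$ for the polynomial (4.6). It is the only solution, because $\nabla f$ is locally Lipschitz. By (4.3) and (4.7),

$$z(t)=\varepsilon e^{i\omega\log t}+O(t^{-\eta}),\qquad y(t)\to-\tfrac12\varepsilon^2,\qquad c(t)\to0.$$

So the limit set is the circle $\{y=-\varepsilon^2/2,\ |z|=\varepsilon,\ c=0\}$, on which $f=0$. The three residuals in (4.6) are $O(t^{-\alpha})$ along the solution, and hence so is $\nabla f$. □

## 5. Final remarks

For the system (1.2) with an analytic potential, the proposal of [10] has a well defined target when $1<\alpha<\alpha_*$: every bounded trajectory selects one equilibrium. When $\alpha_*<\alpha<2$, there may be no such target. In Theorem 4.3, a stopping test on $\|\nabla f\|$ is met at all sufficiently large times, although the trajectory keeps circling a set of minimizers. The same example shows that convergence theorems for exponentially fading memory cannot extend to pure power kernels of all orders below two.

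Our proofs do not decide the case $\alpha=\alpha_*$, where the friction $\nu$ vanishes. They also do not cover a nonzero initial velocity in the Caputo problem, or infinitely many dimensions. Finally, we have not analyzed a discretization. Equation (2.2) is a natural starting point for one, since its memory fades exponentially and (2.3) supplies an energy for a trust region ratio test.
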